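# Hitting all hypertrees of a hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *k-blocker* of a hypergraph on $n$ nodes is a set of hyperedges containing at least $k-1$ elements of every hypertree. These sets are the integer points of the hypertree relaxation of the $k$-cut problem. Unlike in graphs, they need not contain a $k$-cut. We study the complexity of finding a minimum one.

For unit weights we give an algorithm that is polynomial for each fixed $k$, whatever the rank. When $k$ is part of the input and the rank $\gamma$ is fixed, the known approximation factor $\gamma$ is optimal under the Small Set Expansion hypothesis, both for unit-weight blockers and for $k$-cuts.

With weights 1 and 2 and unrestricted rank, the problem is NP-hard for $k=2$. With general weights, $k=2$ and rank three, it has no constant-factor approximation unless P = NP (using a recent preprint on sparsest cut). It has no $n^{1-\epsilon}$-approximation under the Dense versus Random conjecture. The factor $n-1$ is attainable.

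**Keywords:** Hypertrees · k-cut · Hypergraphic matroids · Rank reduction.

## 1 Introduction

Let $H=(V,E)$ be a hypergraph that contains a hypertree, with weights $w\ge 0$, and let $2\le k\le |V|$. Baïou and Barahona [2] approached the $k$-cut problem through the linear program

$$\min \sum_{e} w(e)x(e);\qquad x(T)\ge k-1\ \text{ for every hypertree } T;\qquad 0\le x\le 1. \tag{1}$$

We ask what (1) computes when $x$ is required to be integer. Call $F\subseteq E$ a *k-blocker* if $|F\cap T|\ge k-1$ for every hypertree $T$. Let $\tau_k(H)$ be the minimum weight of a $k$-blocker, and $\lambda_k(H)$ the minimum weight of a $k$-cut.

Every $k$-cut is a $k$-blocker, and $\tau_k=\lambda_k$ for graphs. Equality also holds if a hypertree may use a hyperedge repeatedly, as in the fractional packings of [2]. For the bases of the hypergraphic matroid it fails. The hypergraph with hyperedges $\{a,b\}$ and $\{a,b,c\}$ has a single hypertree. So $\{a,b\}$ alone is a 2-blocker, although its removal disconnects nothing. We show that the two problems behave alike for unit weights, and very differently otherwise.

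### 1.1 Previous Work

Write $n=|V|$, $m=|E|$, and let $\gamma=\max|e|$ be the rank of $H$. For $k$-cut, a $\gamma$-approximation is given in [2]. Chandrasekaran and Chekuri [5] gave an exact $n^{O(k)}$ algorithm for any rank. Manurangsi [20] showed that the factor 2 is optimal for graphs under the Small Set Expansion hypothesis. The hardness result of Chekuri and Li [6] concerns unbounded rank.

Finding a $k$-blocker is a case of matroid rank reduction, studied by Joret and Vetta [15]. For unit weights, Király [16] solved the case $k=2$ in polynomial time, also for unions of hypergraphic matroids. Cong, Xu and Zhao [8] recently gave a $\gamma$-approximation and an exact $m^{(2\gamma-1)(k-1)+O(1)}$ algorithm, again for unit weights. For $k\le5$ and any rank, one could combine Lemma 2 and the truncation of Sub-section 2.1 with the submodular partition algorithms of [22], [13], [17].

For general weights, [8] gives a 2-approximation for quasi-graphic matroids, and shows that the integrality gap is unbounded for the union of two graphic matroids. It is NP-hard to compute the girth of a transversal matroid [21] and the cogirth of the plane rigidity matroid [9].

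### 1.2 Our Contribution

We remove the rank from the exponent in the algorithm of [8]. A minimum unit-weight $k$-blocker can be found in time $n^{O(k)}m^{O(1)}$. More generally, we separate the partition inequalities with at least $k$ parts, for any fixed $k$.

When $k$ is part of the input, we prove that the $\gamma$-approximations of [2] and [8] are both optimal for every fixed $\gamma\ge2$, under the Small Set Expansion hypothesis.

Unit weights are essential. For $k=2$ and unrestricted rank, weights 1 and 2 make the problem NP-hard. For $k=2$, rank three and general weights, we exclude:

- every constant factor unless P = NP, relying on the preprint [23];
- an almost polynomial factor under the Exponential Time Hypothesis;
- the factor $n^{1-\epsilon}$ under the Dense versus Random conjecture.

Rounding (1) gives the factor $n-1$, and its worst-case integrality gap is $\Theta(n)$ already in rank three. In rank two, the same problem is the minimum cut problem.

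### 1.3 Organization

Section 2 collects notation and known tools. Section 3 has the algorithm for unit weights, and Section 4 treats unbounded $k$. Weights are the subject of Section 5. In Section 6 we return to the linear program.

## 2 Preliminaries

Hyperedges have at least two nodes, and parallel hyperedges count as distinct elements. We write $E[X]$ for the hyperedges inside $X$. For a partition $\mathcal P$ of $V$, $\delta(\mathcal P)$ is the set of hyperedges meeting at least two parts. It is a *k-cut* if $|\mathcal P|=k$.

A set $A\subseteq E$ is a *hyperforest* if $|A\cap E[X]|\le |X|-1$ for all non-empty $X\subseteq V$. It is a *hypertree* if in addition $|A|=n-1$. Hyperforests are the independent sets of a matroid [18]. Let $r_b$ be the rank function of the union of $b$ copies of this matroid. The rank formula of Frank, Király and Kriesell [11] and the matroid union theorem give

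$$r_b(A)=\min_{\mathcal P}\ \big\{\,b(n-|\mathcal P|)+|\delta(\mathcal P)\cap A|\,\big\}. \tag{2}$$

In particular, $A$ contains a hypertree if and only if

$$|\delta(\mathcal P)\cap A|\ge|\mathcal P|-1\quad\text{for all partitions }\mathcal P. \tag{3}$$

If $H$ has a hypertree, then $F$ is a $k$-blocker exactly when $r_1(E\setminus F)\le n-k$.

**Remark 1** *Suppose that a node $o$ lies in every hyperedge. Then $A$ contains a hypertree if and only if every $S\subseteq V\setminus\{o\}$ meets at least $|S|$ hyperedges of $A$.*

Indeed, let $S$ be the complement of the part of $\mathcal P$ containing $o$. Then $\delta(\mathcal P)$ consists of the hyperedges meeting $S$. Also $|\mathcal P|-1\le|S|$, with equality when $S$ is split into singletons.

### 2.1 Dilworth truncation

Let $f$ be defined on the non-empty subsets of $V$ and be submodular on intersecting pairs. Write $f(\mathcal P)=\sum_{X\in\mathcal P}f(X)$. Put $\hat f(\emptyset)=0$, and let $\hat f(X)$ be the minimum of $f(\mathcal Q)$ over the partitions $\mathcal Q$ of $X$.

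The function $\hat f$ is submodular. The value $\hat f(X)$ and a partition attaining it can be computed in polynomial time [25, Chapters 48 and 49]. For the function used below this takes $|X|$ minimum cut computations [1]. We also use polynomial-time submodular function minimization [25, Chapter 45].

### 2.2 Minimum j-cuts

In a hypergraph of any rank with non-negative weights, a minimum $j$-cut can be found deterministically in time $n^{O(j)}$ times a polynomial in the input size [5].

## 3 A polynomial algorithm for unit weights and fixed k

We treat a more general task, that of deleting the fewest hyperedges so that $r_b$ drops by at least $p$. Blockers correspond to $b=1$ and $p=k-1$.

**Lemma 2** *Assume $r_b(E)=b(n-1)$ and $1\le p\le b(n-1)$. The least size of a set $F$ with $r_b(E\setminus F)\le r_b(E)-p$ is*

$$\min\big\{\,|\delta(\mathcal P)|-b(|\mathcal P|-1)+p\ :\ |\mathcal P|\ge 1+\lceil p/b\rceil\,\big\}.$$

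*Proof.* By (2), $F$ is feasible if and only if $|\delta(\mathcal P)\setminus F|\le b(|\mathcal P|-1)-p$ for some $\mathcal P$. This requires $|\mathcal P|\ge1+\lceil p/b\rceil$. By the assumption, $|\delta(\mathcal P)|\ge b(|\mathcal P|-1)$. So for such a partition the best choice is to delete all but $b(|\mathcal P|-1)-p$ elements of $\delta(\mathcal P)$. ∎

Thus, for rational $c\in\mathbb R^E_+$ and $b\ge0$, we have to solve

$$\text{minimize}\quad c(\delta(\mathcal P))-b|\mathcal P|\quad\text{over the partitions with }|\mathcal P|\ge k. \tag{4}$$

For $b=0$ this is the $k$-cut problem. Without the bound on $|\mathcal P|$ it is the Lagrangian relaxation used in [2]. The difficulty is that an optimum of (4) may have any number of parts from $k$ to $n$.

### 3.1 Optimal partitions with many parts

Scale $c$ and $b$ to integers. For non-empty $X$ define

$$f(X)=-c(E[X])-b-\frac1{n+1}.$$

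This function is submodular on intersecting pairs, and

$$f(\mathcal P)=c(\delta(\mathcal P))-b|\mathcal P|-c(E)-\frac{|\mathcal P|}{n+1}.$$

Let $z$ be the minimum of $f(\mathcal P)$ subject to $|\mathcal P|\ge k$. Any partition attaining $z$ under this constraint solves (4). Moreover, the fractional part of $f(\mathcal P)$ determines $|\mathcal P|$.

We use the submodular function $g(X)=\hat f(X)+\hat f(V\setminus X)$. The use of such a symmetric function for partition inequalities goes back to [3], and partitions separating two terminals are studied in [4]. The enumeration of terminal sets follows [12]. The uncrossing below is of the kind used in [22] and [13].

**Lemma 3** *Let $\mathcal P=\{V_1,\dots,V_q\}$ satisfy $f(\mathcal P)=z$ and $q\ge 2k-2$. Take one node from each of $2k-2$ different parts, and divide these nodes into sets $S$ and $T$ of size $k-1$. Then*

$$\min\{g(X): S\subseteq X\subseteq V\setminus T\}=z.$$

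*Proof.* If $X$ is the union of the parts meeting $S$, then $g(X)\le f(\mathcal P)=z$.

Now take any $X$ with $S\subseteq X\subseteq V\setminus T$, and put $Y=V\setminus X$. Divide $\{1,\dots,q\}$ into sets $I$ and $J$ as follows. Parts meeting $S$ go to $I$, and parts meeting $T$ go to $J$. Any other part goes to $I$ if it meets $X$, and to $J$ otherwise. Then $|I|,|J|\ge k-1$, every part in $I$ meets $X$, and every part in $J$ meets $Y$.

Let $V_I$ and $V_J$ be the corresponding unions. Applying submodularity to one part at a time gives

$$\hat f(X)+\sum_{i\in I}\hat f(V_i)\ \ge\ \hat f(X\cup V_I)+\sum_{i\in I}\hat f(X\cap V_i),$$

$$\hat f(Y)+\sum_{j\in J}\hat f(V_j)\ \ge\ \hat f(Y\cup V_J)+\sum_{j\in J}\hat f(Y\cap V_j).$$

The sets on the right-hand sides form two partitions of $V$, namely

$$\{X\cap V_i: i\in I\}\cup\{Y\cup V_J\}\qquad\text{and}\qquad\{Y\cap V_j: j\in J\}\cup\{X\cup V_I\}.$$

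Each has at least $k$ non-empty parts. Its $\hat f$-value is the $f$-value of a refinement, and hence is at least $z$. The left-hand sides add up to at most $g(X)+z$. Therefore $g(X)\ge z$. ∎

### 3.2 The algorithm

**Algorithm 1**

**Step 1.** For each $j$ with $k\le j\le\min\{2k-3,n\}$, record a partition giving a minimum $j$-cut for the weights $c$.

**Step 2.** For each pair of disjoint sets $S,T$ of size $k-1$, minimize $g(X)$ subject to $S\subseteq X\subseteq V\setminus T$. Join the partitions attaining $\hat f(X)$ and $\hat f(V\setminus X)$. Record the result if it has at least $k$ parts.

**Step 3.** Return a recorded partition of least $f$-value.

**Theorem 4** *For hypergraphs of any rank, Algorithm 1 solves (4) in time $n^{O(k)}$ times a polynomial in the input size.*

*Proof.* Let $\mathcal P$ attain $z$, with $q\ge k$ parts. If $q\le2k-3$, Step 1 records a partition of value $z$. Otherwise, by Lemma 3, some pair in Step 2 produces a partition of value $z$. The value determines the number of parts, so this partition has $q$ parts and is recorded.

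Step 1 uses Sub-section 2.2. Step 2 consists of at most $n^{2k-2}$ submodular minimizations. ∎

**Corollary 5** *For any hypergraph and $1\le p\le r_b(E)$, a smallest set of hyperedges whose deletion lowers $r_b$ by at least $p$ can be found in time $n^{O(\lceil p/b\rceil)}m^{O(1)}$. In particular, a minimum unit-weight $k$-blocker can be found in time $n^{O(k)}m^{O(1)}$.*

*Proof.* If $r_b(E)=b(n-1)$, apply Lemma 2 and Theorem 4. In general, let $\mathcal P$ attain the minimum in (2) for $A=E$. Then

$$r_b(E)=|\delta(\mathcal P)|+\sum_{X\in\mathcal P}b(|X|-1)\ \ge\ \sum_{e\in\delta(\mathcal P)}r_b(\{e\})+\sum_{X\in\mathcal P}r_b(E[X])\ \ge\ r_b(E).$$

So the matroid is the direct sum of the single elements of $\delta(\mathcal P)$ and the sets $E[X]$. Each hypergraph $(X,E[X])$ falls under the first case. Solve each summand for every feasible drop $p'\le p$, and distribute $p$ among the summands by dynamic programming. ∎

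For this task the bound in [8] is $m^{(2b\gamma-1)p+O(1)}$.

## 4 The factor γ when k is part of the input

Let $G$ be a $D$-regular graph on a set $N$ of $\nu$ nodes. Let $\omega(X,Y)$ be the probability that a random node lies in $X$ and a random neighbor of it lies in $Y$. The Small Set Expansion hypothesis [24] says that for every $\eta>0$ there is $\sigma>0$ for which it is NP-hard to distinguish the following cases.

- **Yes:** some set $S$ of $\sigma\nu$ nodes has $\omega(S,N\setminus S)\le\eta\sigma$.
- **No:** every set $S$ of $\sigma\nu$ nodes has $\omega(S,S)\le\eta\sigma$.

The next theorem extends the case $\gamma=2$ proved in [20], and uses the same choice of $k$.

**Theorem 6** *Fix $\gamma\ge2$ and $\epsilon>0$, and let $k$ be part of the input. Under the Small Set Expansion hypothesis, it is NP-hard to approximate $\lambda_k$ or $\tau_k$ within $\gamma-\epsilon$ in unit-weight hypergraphs of rank at most $\gamma$.*

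*Proof.* We build a hypergraph $H$ on $N$. For every node $u$ and every sequence $v_1,\dots,v_\gamma$ of neighbors of $u$, take the hyperedge $\{v_1,\dots,v_\gamma\}$, unless it is a singleton. There are $M=\nu D^\gamma$ choices of $(u,v_1,\dots,v_\gamma)$. Put $k=\sigma\nu+1$. We may assume that $\nu$ is large.

In the Yes case, split $S$ into singletons and keep $N\setminus S$ as one part. A hyperedge is cut only if $u\in S$, or if $u\notin S$ and some $v_i\in S$. Hence

$$\lambda_k(H)\le(1+\gamma\eta)\,\sigma M. \tag{5}$$

Now consider the No case. Every set $X$ of at most $3\sigma\nu$ nodes satisfies $\omega(X,X)\le10\eta\sigma$. This is clear if $|X|\le\sigma\nu$. Otherwise it follows by averaging, because a random subset of $X$ of size $\sigma\nu$ contains a given pair of its nodes with probability at least $1/10$.

Take any partition into $k$ parts. Fewer than $1/\sigma$ parts have more than $\sigma\nu$ nodes. Collect the other parts one at a time, until $\sigma\nu$ nodes are reached or none is left. Their union $A$ satisfies

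$$\sigma\nu-1/\sigma\le|A|\le2\sigma\nu.$$

Let $a(u)$ be the fraction of the neighbors of $u$ that lie in $A$. For a random node $u$ we have $\mathbb E[a]=|A|/\nu$. Let $B$ consist of the $\sigma\nu$ nodes with the largest values of $a$. Then

$$\mathbb E[a\,1_B]=\omega(B,A)\le\omega(A\cup B,A\cup B)\le10\eta\sigma.$$

It follows that $a\le10\eta$ outside $B$. Therefore $\mathbb E[a^2]\le10\eta\sigma+10\eta\cdot2\sigma=30\eta\sigma$.

A hyperedge is cut whenever exactly one of $v_1,\dots,v_\gamma$ lies in $A$. Given $u$, this has probability $\gamma a(1-a)^{\gamma-1}\ge\gamma a-\gamma^2a^2$. So

$$\lambda_k(H)\ge\Big(\gamma-\frac{\gamma}{\sigma^2\nu}-30\gamma^2\eta\Big)\sigma M. \tag{6}$$

For small $\eta$ and large $\nu$, the ratio between (6) and (5) exceeds $\gamma-\epsilon/2$.

For blockers, let $H'$ consist of $\nu$ copies of each hyperedge of $H$ and one path through all nodes. The path is a hypertree. Lemma 2 gives $|\tau_k(H')-\nu\lambda_k(H)|\le\nu$. This error is negligible compared with $\nu\sigma M$, so the gap remains above $\gamma-\epsilon$. ∎

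## 5 Weighted blockers

In this section $k=2$. Thus we look for a cheapest set whose removal leaves no hypertree.

All constructions start from a graph $G=(N,L)$, possibly with loops and parallel edges. The hypergraph has node set $V=L\cup\{o\}$, where $o$ is a new node. For a non-isolated $u\in N$, let $e_u$ consist of $o$ and the edges of $G$ at $u$. Incidence constructions of this type appear in [21], [15] and [6].

### 5.1 Two different weights

**Theorem 7** *For hypergraphs of unrestricted rank, computing $\tau_2$ is NP-hard even if all weights are 1 or 2.*

*Proof.* We decide whether a simple graph on $\nu$ nodes has a clique of size $q$, where $2\le q\le\nu$. Add $\nu$ loops at every node to obtain $G$. Any $s$ nodes span at most $\mu(s)=\nu s+\binom s2$ edges of $G$, with equality exactly for cliques. Note that

$$\nu<\mu(s+1)-\mu(s)<2\nu\qquad\text{for }1\le s<\nu. \tag{7}$$

Put $K=\mu(q)$. Take $2\nu$ copies of each $e_u$ with weight 1, and $K-1$ copies of $V$ with weight 2.

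Let $S\subseteq L$ consist of $\ell\ge1$ edges having $s$ end nodes in total. Then $\ell\le\mu(s)\le2\nu s$, so a hypertree exists by Remark 1. By the same remark, a 2-blocker is a set whose removal leaves at most $\ell-1$ hyperedges meeting $S$, for some $S$. For a given $S$ it is best to keep the $\ell-1$ heaviest ones. The deleted weight is then

$$2\nu s+2K-\ell-\min\{\ell,K\}.$$

If $s>q$, this is at least $2\nu s+K-\mu(s)$. If $s<q$, it is at least $2\nu s+2(K-\mu(s))$. By (7), both values exceed $2\nu q$. If $s=q$, it equals $2\nu q+2(K-\ell)$. Hence $\tau_2\le2\nu q$ if and only if the clique exists. ∎

### 5.2 Reduction to rank three

**Lemma 8** *From $H=(V,E)$ one can construct in polynomial time a hypergraph $H'$ of rank at most three, with at most $\sum_e|e|$ new nodes. It has a hyperedge $e'$ for each $e\in E$, and one auxiliary hyperedge for each new node. A set $A\subseteq E$ contains a hypertree of $H$ if and only if $\{e':e\in A\}$ together with all auxiliary hyperedges contains a hypertree of $H'$.*

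*Proof.* Let $|e|\ge4$, and take distinct $u,v\in e$. Add a node $y$, replace $e$ by $e'=(e\setminus\{u,v\})\cup\{y\}$, and add the auxiliary hyperedge $t=\{u,v,y\}$. Since $|e'|=|e|-1$, it suffices to check one such step. Let $A'$ be the image of $A$ together with $t$.

Suppose that $A$ satisfies (3). Let $\mathcal P'$ be a partition of $V\cup\{y\}$, with restriction $\mathcal P$ to $V$. If $\{y\}$ is a part, then both $e'$ and $t$ are cut. So $\mathcal P'$ has one more part than $\mathcal P$, and $|\delta(\mathcal P')\cap A'|\ge|\delta(\mathcal P)\cap A|+1$. Otherwise $|\mathcal P'|=|\mathcal P|$, and if $e$ is cut then so is $e'$ or $t$. In both cases $A'$ satisfies (3) for $\mathcal P'$.

Conversely, suppose that $A$ violates (3) for $\mathcal P$. If $e$ lies inside a part, put $y$ in that part, which changes neither side of (3). Otherwise make $\{y\}$ a new part, which raises both sides by one. In both cases $A'$ violates (3). ∎

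### 5.3 Small dense sets

Given an integer $d\ge0$, call $X\subseteq N$ *dense* if $|L[X]|>d|X|$. Let $s^*$ be the least size of a dense set, with $s^*=\infty$ if there is none. Let $\Delta\ge\max\{d,1\}$ be an integer bound on the number of edges at any node, and put $W=2\Delta|N|^2$.

Take $2\Delta$ *light* copies of each $e_u$, with weight 1, and $d$ *heavy* copies, with weight $W$. Apply Lemma 8, and give weight $W$ to the auxiliary hyperedges. Denote the result by $H(G,d)$. It has rank at most three and $O(|N|\Delta^2)$ nodes.

**Lemma 9** *The hypergraph $H(G,d)$ contains a hypertree, and*

$$\min\{\Delta s^*,W\}\le\tau_2(H(G,d))\le2\Delta s^*.$$

*Proof.* By Lemma 8 we may argue in the hypergraph before splitting, as long as no auxiliary hyperedge is deleted. Let $S\subseteq L$ have set of end nodes $X$. Then $S$ meets $(d+2\Delta)|X|$ hyperedges, and $|S|\le|L[X]|\le\Delta|X|$. So Remark 1 gives a hypertree.

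If $X$ is dense, delete the light copies of $e_u$ for all $u\in X$. Then $L[X]$ meets at most $d|X|<|L[X]|$ remaining hyperedges. This proves the upper bound.

A 2-blocker $F$ of weight less than $W$ has only light hyperedges. Some $S$, with set of end nodes $X$, meets fewer than $|S|$ hyperedges outside $F$. The heavy copies all remain, so $d|X|<|S|\le|L[X]|$, and $X$ is dense. Also $2\Delta|X|-|F|<|S|\le\Delta|X|$. Hence $|F|>\Delta|X|\ge\Delta s^*$. ∎

### 5.4 Hardness of approximation

We use two theorems and a conjecture. Each concerns a graph on a set $N$ of $\nu$ nodes.

**(A)** For non-negative rational capacities, the uniform sparsest cut value is

$$\phi=\min_{\emptyset\ne X\subsetneq N}\frac{\operatorname{cut}(X)}{|X|\,|N\setminus X|}.$$

The preprint [23] proves that it is NP-hard to approximate within any fixed factor.

**(B)** There is a constant $c$ for which the following holds under the Exponential Time Hypothesis [19]. Given a graph and an integer $K$, no polynomial algorithm distinguishes the case where there is a $K$-clique from the case where any $K$ nodes span at most $\zeta\binom K2$ edges. Here $\zeta=\nu^{-1/(\log\log\nu)^c}$.

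**(C)** We need the following case of the Dense versus Random conjecture, see [7]. Fix a small $\alpha>0$ and let $K=\lceil\nu^\alpha\rceil$. No polynomial algorithm distinguishes, with high probability, a random graph with edge probability $\nu^{\alpha-1}$ from an arbitrary graph containing a $K$-node subgraph of average degree at least $K^{\alpha/2}$.

**Theorem 10** *Consider hypergraphs of rank at most three with two distinct, polynomially bounded weights. No polynomial algorithm approximates $\tau_2$ within*

*(a) any constant factor, unless uniform sparsest cut has a constant-factor approximation, which by (A) implies P = NP;*

*(b) the factor $n^{1/(\log\log n)^{c'}}$, for a suitable constant $c'$, under the Exponential Time Hypothesis;*

*(c) the factor $n^{1-\epsilon}$, for any fixed $\epsilon>0$, under conjecture (C).*

*Proof.* **(a)** Suppose that a constant factor $\rho$ is possible. By Lemma 9, whenever $s^*$ is finite we can compute a number $\hat s$ with $s^*\le\hat s\le2\rho s^*$. Fix an integer $t$ with $2^t\ge4\rho$.

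We first normalize the sparsest cut instance. We may assume that it is a simple graph with $\phi>0$. Let $\kappa$ be the largest number such that the edges of capacity at least $\kappa$ connect the graph. Then $\kappa/\nu^2\le\phi\le\kappa$. Cap the capacities at $\kappa\nu^2$, and round them down to multiples of $\kappa/(2\nu^2)$. This changes $\phi$ by a factor of at most 2.

After scaling, we have a connected multigraph of polynomial size. Replace each edge by $2\nu$ parallel edges. Now all degrees are even, and $h=\nu\phi$ is at least 2. Add loops, counted twice in the degree, to make the graph $D$-regular with $D$ even and $D\ge h+2$. Since $h$ is at most twice the minimum degree, $D$ can be taken polynomial in $\nu$.

Let $G$ be the $t$-th Cartesian power of this graph. Its node set is $N^t$, and every axis-parallel line carries a copy of the graph. It is $tD$-regular, so

$$2|L[X]|=tD|X|-\operatorname{cut}(X).$$

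For an even $\theta\in[2,tD]$, put $d=(tD-\theta)/2$. Then $X$ is dense exactly when $\operatorname{cut}(X)<\theta|X|$. In particular $N^t$ is dense, so $s^*$ is finite. Call $\theta$ *accepted* if $\hat s\le\nu^t/2$.

Let $X_0$ be the smaller side of a sparsest cut, so that $\operatorname{cut}(X_0)\le h|X_0|$. The product $X_0^t$ has at most $\nu^t/2^t$ nodes, and $\operatorname{cut}(X_0^t)\le th|X_0^t|$. So every $\theta>th$ is accepted.

Conversely, let $X\subseteq N^t$. A line of which $X$ occupies a fraction $\pi$ contributes at least $h\nu\,\pi(1-\pi)$ to $\operatorname{cut}(X)$. The Efron–Stein inequality [10] bounds the variance of $1_X$ by the sum, over the $t$ directions, of its average variance on a line. Hence

$$\operatorname{cut}(X)\ge h\nu^t\operatorname{Var}(1_X)=h|X|\Big(1-\frac{|X|}{\nu^t}\Big).$$

If $\theta$ is accepted, there is a dense $X$ with $|X|\le\nu^t/2$, and therefore $\theta>h/2$.

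The least accepted $\theta$ thus satisfies $h/2<\theta\le th+2\le(t+1)h$. It is found in polynomial time, and it determines $\phi$ within a constant factor.

**(b)** Take an instance of (B), with $K\ge3$. Double every edge and put $d=K-2$. A $K$-clique is dense, so in the first case $s^*\le K$.

Consider the second case. A set of size $s<K$ spans at most $s(s-1)\le ds$ edges, so it is not dense. By averaging, a set of size $s\ge K$ spans at most $\zeta s(s-1)$ edges. Thus $s^*>(K-2)/\zeta$.

By Lemma 9, the values of $\tau_2/\Delta$ in the two cases are separated by a factor $\Omega(1/\zeta)$. The claim follows because $n$ is polynomial in $\nu$.

**(c)** Put $d=\lceil2/\alpha\rceil$ and $\Delta=\lceil2\nu^\alpha\rceil$. With high probability the random graph has maximum degree at most $\Delta$. So an input with a larger degree can be declared non-random. For all other inputs, $H(G,d)$ has $n=O(\nu^{1+2\alpha})$ nodes.

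In the non-random case the $K$-node subgraph is dense for large $\nu$, so $s^*\le K$. In the random case, let $s\le\nu^{1-2\alpha}$. The probability that some $s$ nodes span at least $ds$ edges is at most

$$\nu^s\binom{\binom s2}{ds}\nu^{(\alpha-1)ds}\le\big(\nu\,(s\nu^{\alpha-1})^d\big)^s\le\nu^{-s}.$$

So $s^*>\nu^{1-2\alpha}$ with high probability. Lemma 9 gives a gap of $\Omega(\nu^{1-3\alpha})$ between the two cases. This exceeds $n^{1-\epsilon}$ when $\alpha$ is small enough. ∎

## 6 The linear programming relaxation

**Theorem 11** *For every $k$, every rank and all non-negative weights, a $k$-blocker of weight at most $n-1$ times the value of (1) can be found in polynomial time. For $k=2$ there are arbitrarily large hypergraphs of rank three in which $\tau_2$ is $\Omega(n)$ times the value of (1).*

*Proof.* The greedy algorithm separates the constraints of (1), so an optimal solution $x$ can be computed in polynomial time. Let $F=\{e:x(e)\ge1/(n-1)\}$. Its weight is at most $n-1$ times the value of $x$. Every hypertree $T$ has $x(T\setminus F)<1$. Hence $|T\cap F|\ge x(T\cap F)>k-2$, and $F$ is a $k$-blocker.

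For the lower bound, fix $D=100$. Take a $D$-regular graph $G$ on $\nu$ nodes whose second eigenvalue is at most $D/4$. Such graphs exist for arbitrarily large $\nu$, and they satisfy

$$2|L[X]|\le \frac{D|X|^2}{\nu}+\frac{D|X|}{4}$$

for every $X$, see [14]. Put $\Delta=D$ and $d=D/4$. Every dense set then has more than $\nu/4$ nodes. By Lemma 9, $\tau_2(H(G,d))\ge D\nu/4$, while $n=O(\nu)$.

Let $a$ be the number of auxiliary hyperedges. A hypertree has $|L|+a$ elements, and only $d\nu+a$ hyperedges are not light. So every hypertree has at least $|L|-d\nu=D\nu/4$ light elements. Give the value $4/(D\nu)$ to each of the $2D\nu$ light hyperedges, and 0 to the others. This is a feasible solution of (1) with value 8. ∎

Since $\lambda_2\ge\tau_2$, the same example shows that the gap bound $\gamma(1-1/n)$ of [2] depends on allowing a hyperedge to be repeated inside a hypertree.

## References

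1. Baïou, M., Barahona, F.: On some algorithmic aspects of hypergraphic matroids. arXiv:2111.05699 (2021)
2. Baïou, M., Barahona, F.: Packing hypertrees and the k-cut problem in hypergraphs. HAL preprint hal-03454487 (2021)
3. Baïou, M., Barahona, F., Mahjoub, A.R.: Separation of partition inequalities. Mathematics of Operations Research **25**(2), 243–254 (2000)
4. Bérczi, K., Chandrasekaran, K., Király, T., Szabo, D.P.: {s,t}-separating principal partition sequence of submodular functions. arXiv:2510.25664 (2025)
5. Chandrasekaran, K., Chekuri, C.: Hypergraph k-cut for fixed k in deterministic polynomial time. In: FOCS, pp. 810–821 (2020)
6. Chekuri, C., Li, S.: On the hardness of approximating the k-way hypergraph cut problem. Theory of Computing **16** (2020)
7. Chlamtáč, E., Dinitz, M., Makarychev, Y.: Minimizing the union: tight approximations for small set bipartite vertex expansion. In: SODA (2017)
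8. Cong, Y., Xu, C., Zhao, Y.: Cogirth-strength ratios and matroid rank reduction. arXiv:2611.19447 (2026)
9. Cong, Y., Xu, C., Zhao, Y.: Destroying rigidity in the plane. arXiv:2610.38396 (2026)
10. Efron, B., Stein, C.: The jackknife estimate of variance. Annals of Statistics **9**(3), 586–596 (1981)
11. Frank, A., Király, T., Kriesell, M.: On decomposing a hypergraph into k connected sub-hypergraphs. Discrete Applied Mathematics **131**(2), 373–383 (2003)
12. Goldschmidt, O., Hochbaum, D.S.: A polynomial algorithm for the k-cut problem for fixed k. Mathematics of Operations Research **19**(1), 24–37 (1994)
13. Hirayama, T., Liu, Y., Makino, K., Shi, K., Xu, C.: A polynomial time algorithm for finding a minimum 4-partition of a submodular function. In: SODA (2023)
14. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bulletin of the AMS **43**(4), 439–561 (2006)
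15. Joret, G., Vetta, A.: Reducing the rank of a matroid. Discrete Mathematics & Theoretical Computer Science **17**(2), 143–156 (2015)
16. Király, T.: Computing the minimum cut in hypergraphic matroids. Egerváry Research Group, Report QP-2009-05 (2009)
17. Liu, Y., Shi, K., Xu, C.: A polynomial time algorithm for finding a minimum 5-partition of a submodular function. arXiv:2611.21187 (2026)
18. Lorea, M.: Hypergraphes et matroïdes. Cahiers Centre Études Rech. Opér. **17**, 289–291 (1975)
19. Manurangsi, P.: Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. In: STOC (2017)
20. Manurangsi, P.: Inapproximability of maximum edge biclique, maximum balanced biclique and minimum k-cut from the small set expansion hypothesis. In: ICALP (2017)
21. McCormick, S.T.: A combinatorial approach to some sparse matrix problems. Ph.D. thesis, Stanford University (1983)
22. Okumoto, K., Fukunaga, T., Nagamochi, H.: Divide-and-conquer algorithms for partitioning hypergraphs and submodular systems. Algorithmica **62**, 787–806 (2012)
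23. OpenAI: Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math (2026)
24. Raghavendra, P., Steurer, D.: Graph expansion and the unique games conjecture. In: STOC (2010)
25. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
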